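# Overfitting as Cooling: Exact Score-Matching Dynamics of Kernel Energy-Based Models on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the high-dimensional training dynamics of an energy-based model fitted by score matching in the kernel (neural tangent) regime. The data lie on the sphere in $\mathbb R^N$, the kernel is a smooth, nondegenerate function of the inner product, and the sample size $M\ge N^{1+\delta}$ is polynomial in $N$. The data law is any nearly centered Gibbs measure with a bounded Hessian and a Poincaré inequality.

For $N^{k-1}\ll M\ll N^k$ and times $N^{k-1}\ll t=O(M)$, the score learned on new data is that of the best polynomial energy of degree $k$, multiplied by $1+\gamma t/M$ with $\gamma$ explicit. Overfitting thus acts on the score as a uniform lowering of the temperature. At the critical sizes $M\asymp N^{k-1}$, for $k\ge3$ and isotropic data, we obtain the exact learning curve in terms of the Marchenko–Pastur law. In both regimes, for $t=O(M)$, the energy gap between test and training points equals the excess inverse temperature, and the test loss can be estimated consistently from the training set alone.

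## 1. Introduction

For regression with wide networks in the kernel regime, overfitting is well understood. On high-dimensional spherical data the model learns polynomials of increasing degree, and the remaining part of the kernel acts as a ridge penalty (El Karoui, 2010; Ghorbani et al., 2021). Away from critical sample sizes, fitting the training set exactly does no harm (Ghosh et al., 2022). At those sizes the learning curves are known exactly (Xiao et al., 2022).

Much less is known for energy-based models (EBMs). Catania et al. (2025) solved the Gaussian EBM with $M=\rho N$ samples by random matrix theory (RMT). They explained why an early-stopping point appears and, for a spectral penalty, found the train–test relation $E_{\rm test}=E_{\rm train}/(1-E_{\rm train}/\rho)$. To reach general EBMs, they proposed studying the neural tangent dynamics of score matching. They left open its learning curves, the validity of a train–test relation beyond the Gaussian model, and how to locate the stopping time without the ground truth.

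Existing results on score matching (Hyvärinen, 2005) give rates for kernel and neural estimators (Sriperumbudur et al., 2017; Zhou et al., 2020; Yakovlev et al., 2025), or efficiency and sample bounds for exponential families (Koehler et al., 2023; Pabbaraju et al., 2023; Smedira et al., 2026). Precise asymptotics exist for *denoising* score matching with random features and proportionally many Gaussian samples (George et al., 2025). There, Bonnaire et al. (2025) identified a memorization time proportional to $M$. Denoising is a regression problem. Hyvärinen's loss has no labels, so the signal is carried by the law of the inputs, which cannot be taken uniform.

This work answers the three questions above for kernel EBMs on the sphere, under the assumptions of Section 3 and for times of order at most $M$. The part of the kernel that regularizes regression turns out to amplify the learned score linearly in time (Theorem 1). At critical sample sizes, for isotropic data, a Marchenko–Pastur noise term is added (Theorem 2). The amplification also determines the train–test gap and yields a stopping rule that needs no validation set (Theorem 3). To our knowledge these are the first exact learning curves for kernel EBMs in high dimension. The proofs are in the appendices.

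## 2. Kernel Model

Let $\nabla,\nabla^2,\Delta$ be the gradient, Hessian and Laplacian of the unit sphere in $\mathbb R^N$, and let $D$ be the Euclidean derivative. An energy per variable $u$ defines a density proportional to $e^{-Nu}$. We call $\nabla u$ its score, dropping the factor $-N$.

**Inference problem.** The samples $x_1,\dots,x_M$ are independent with law $p\propto e^{-Nu^*}$. We write $\mathbb E$ for the average over the samples, $\mathbb E_p$ for the average over a new point, and $\|\cdot\|_p$ for the norm of $L^2(p)$. The score-matching loss on the sphere (Mardia et al., 2016) is
$$\hat\ell(u)=\frac1M\sum_{\mu=1}^M\Big[\tfrac12|\nabla u(x_\mu)|^2-\tfrac1N\Delta u(x_\mu)\Big].$$
Integration by parts gives
$$\tfrac1N\mathbb E_p\Delta f=\mathbb E_p[\nabla u^*\cdot\nabla f].\tag{1}$$
The test loss is therefore $\ell(u)=\frac12(\mathcal D(u)-\mathcal D^*)$, where $\mathcal D(u)=\|\nabla u-\nabla u^*\|_p^2$ is the Fisher divergence divided by $N^2$, and $\mathcal D^*=\|\nabla u^*\|_p^2$.

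**Training dynamics.** The energy has a fixed tangent kernel $\sum_{j\ge1}a_j(x\cdot x')^j$. A constant term would play no role. Equivalently,
$$u_\theta(x)=\langle\theta,K_x\rangle,\qquad K_x=\bigoplus_{j\ge1}\sqrt{a_j}\,x^{\otimes j}\in\mathcal H=\bigoplus_{j\ge1}{\rm Sym}^j(\mathbb R^N).$$
Let $A_x=DK_x(I-xx^\top)$, so that $\nabla u_\theta(x)=A_x^\top\theta$, and let $b_x=\Delta K_x/N$. Writing $A_\mu=A_{x_\mu}$ and so on, put
$$S=\sum_\mu A_\mu A_\mu^\top,\qquad b=\sum_\mu b_\mu,\qquad\Sigma=\mathbb ES.$$
Gradient flow on $\hat\ell$, started at zero and run until time $t=\tau M$, gives
$$\theta_\tau=j_\tau(S)\,b,\qquad j_\tau(s)=\frac{1-e^{-\tau s}}s.\tag{2}$$
We write $u_\tau=u_{\theta_\tau}$. The filter $j_\tau$ is that of Catania et al. Unlike them, we do not project on the span of the training features. As is known for kernel score estimators (Zhou et al., 2020), $b$ can have a component in $\ker S$, and this component grows like $j_\tau(0)=\tau$.

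**Population spectrum.** Let $\mathcal A:\mathcal H\to L^2(p;\mathbb R^N)$ be the map $\theta\mapsto\nabla u_\theta$. Then $\Sigma=M\mathcal A^\top\mathcal A$, and (1) reads $\mathbb E_pb_x=\mathcal A^\top\nabla u^*$. The operator $\mathcal K=M\mathcal A\mathcal A^\top$ is the population tangent kernel of the score. We denote by $\nu$ the spectral measure of $\nabla u^*$ under $\mathcal K$. Its total mass is $\mathcal D^*$.

## 3. Modeling the Data

Fix an integer $k\ge2$ and let $N\to\infty$. We assume throughout:

- **(K)** All $a_j\ge0$, the coefficients $a_1,\dots,a_k$ are positive, and $\sum_jj^ma_j<\infty$ for every $m$.
- **(D)** The energy $u^*$ is smooth. For a constant $C$ independent of $N$ and all Lipschitz $f$,
$$\sup_x\|\nabla^2u^*(x)\|_{\rm op}\le C,\qquad|\mathbb E_px|^2\le\frac CN,\qquad{\rm Var}_pf\le\frac CN\|\nabla f\|_p^2.$$

The sample size is in one of two regimes:

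- **Generic:** $M/N^{k-1}\to\infty$, $M/N^k\to0$, and $M\ge N^{1+\delta}$ for some fixed $\delta>0$.
- **Critical:** $k\ge3$, $k!\,M/N^{k-1}\to\rho\in(0,\infty)$, and the data are isotropic, meaning $\|N\,{\rm Cov}_p(x)-I\|_{\rm op}\to0$.

Here $\rho$ is the number $MN$ of observed coordinates divided by the number $N^k/k!$ of couplings of order $k$.

By the Bakry–Émery criterion (Bakry et al., 2014), (D) holds for every even $u^*$ with $\|\nabla^2u^*\|_{\rm op}\le c<1$. This covers pairwise models $\frac12x^\top Jx$ with any spectrum of width at most $c$. It covers even polynomials of bounded degree and small supremum, such as even mixed spherical spin glasses at high temperature. It also covers $u^*=N^{-1}\sum_i\phi(\sqrt Nx_i)$ with $\phi$ even and $\|\phi''\|_\infty<1/2$, which is exactly isotropic.

## 4. Training Dynamics with Finite Data

**Generic sample sizes.** Let $\Pi_k$ be the orthogonal projection in $L^2(p;\mathbb R^N)$ onto the spherical gradients of polynomials of degree at most $k$, and put
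$$\gamma=\sum_{j>k}ja_j.$$

**Theorem 1 (cooling law).** *In the generic regime, let $\tau=\tau_N$ be bounded with $\tau M/N^{k-1}\to\infty$. Then*
$$\mathbb E\,\big\|\nabla u_\tau-(1+\gamma\tau)\,\Pi_k\nabla u^*\big\|_p^2\to0.$$
*In particular, with an error that vanishes in $L^1$,*
$$\mathcal D(u_\tau)=\|(1-\Pi_k)\nabla u^*\|_p^2+\gamma^2\tau^2\,\|\Pi_k\nabla u^*\|_p^2+o(1).$$

The model matches the best polynomial of degree $k$ for $N^{k-1}\ll t\ll M$. If $\gamma>0$, its score then keeps the same direction and grows in size. When $u^*$ has degree at most $k$, it is the score of the true model at inverse temperature $1+\gamma t/M$.

Informally, the low-degree modes are fast and hold the score at the training points near $\Pi_k\nabla u^*$. The high-degree modes act locally and push that score toward zero at each training point, at rate $\gamma$. The low-degree modes compensate, and a test point sees only the compensation.

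**Critical sample sizes.** Let $\rm MP$ be the Marchenko–Pastur law with mean $1$ and variance $1/\rho$, and put $\lambda=ka_k\rho$. For $z\notin(-\infty,0]$ define
$$\psi_\xi(z)=\frac{\lambda(z+\gamma)}{z(z+\gamma+\lambda\xi)},\qquad\chi(z)=\frac\gamma z+\frac1\rho\int\psi_\xi(z)\,{\rm MP}(d\xi),$$
$$\alpha_s(z)=\frac s{s+z(1+\chi(z))},\qquad\beta_s(z)=(1+\chi(z))\,\alpha_s(z).$$
In the generic regime we use the same notation and omit all terms carrying the factor $1/\rho$.

A function of $z$ is converted into a function of time by
$$F[\tau]=\frac1{2\pi i}\int_{\mathcal C}e^\zeta F(\zeta/\tau)\,\frac{d\zeta}\zeta,\tag{3}$$
where $\mathcal C$ is the boundary of $\{|\zeta|\ge1,\ |\arg\zeta|\le3\pi/4\}$, oriented upward. This is the inverse Laplace transform of $F(z)/z$, and it sends $(z+s)^{-1}$ to $j_\tau(s)$. For example,
$$\psi_\xi[\tau]=\lambda j_\tau(\gamma+\lambda\xi)+\lambda\gamma\int_0^\tau j_\sigma(\gamma+\lambda\xi)\,d\sigma,\qquad\chi[\tau]=\gamma\tau+\frac1\rho\int\psi_\xi[\tau]\,{\rm MP}(d\xi).$$

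**Theorem 2 (learning curve).** *In either regime, for each fixed $\tau_0$ and uniformly in $0<\tau\le\tau_0$, we have $\|\mathbb E\nabla u_\tau-\beta_{\mathcal K}[\tau]\nabla u^*\|_p\to0$. Moreover, with an error that vanishes in $L^1$,*
$$\mathcal D(u_\tau)=\int(\beta_s[\tau]-1)^2\,\nu(ds)+\frac1\rho\int\Big(k\,\psi_\xi[\tau]^2+\int(\alpha_s\psi_\xi)[\tau]^2\,\nu(ds)\Big){\rm MP}(d\xi)+o(1).\tag{4}$$

The data enter (4) only through $\nu$. Components that are learned quickly ($s=\infty$) are multiplied on average by $1+\chi[\tau]$, so we call $\chi[\tau]$ the excess inverse temperature.

For instance, if $u^*$ is a polynomial of degree less than $k$ and $\tau$ is fixed, then
$$\mathcal D(u_\tau)=\mathcal D^*\chi[\tau]^2+\frac{k+\mathcal D^*}\rho\int\psi_\xi[\tau]^2\,{\rm MP}(d\xi)+o(1).\tag{5}$$
Thus the learned part of the signal feeds the noise term, while the unlearnable part ($s=0$) does not. In kernel regression it is the other way round.

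In the critical regime, each unit of mass of $\nu$ at $s=\lambda$ contributes $\int(\psi_\xi[\tau]-1)^2{\rm MP}(d\xi)$ to (4). For a polynomial model ($\gamma=0$) we have $\psi_\xi[\tau]=j_{\lambda\tau}(\xi)$. This contribution is then the coupling error of the Gaussian EBM with identity covariance under score matching, so the Gaussian formula reappears at every order $k\ge3$.

## 5. Detecting and Correcting Overfitting

Let $E_{\rm train}=M^{-1}\sum_\mu u(x_\mu)$ and $E_{\rm test}=\mathbb E_pu$, where $u$ is the trained energy. With $\dot\chi$ the derivative of $\tau\mapsto\chi[\tau]$, define a generalized cross-validation (GCV) statistic by
$${\rm GCV}(\tau)=\frac1M\sum_\mu\Big[\tfrac12\Big|\nabla u_\tau(x_\mu)+\int_0^\tau\dot\chi[\tau-\sigma]\,\nabla u_\sigma(x_\mu)\,d\sigma\Big|^2-\tfrac1N\Delta u_\tau(x_\mu)\Big]+\omega[\tau],$$
where $\omega(z)=k\chi(z)+z^{-1}\sum_{j>k}j(j-k)a_j$. It uses only the kernel, the sample size and the training trajectory.

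**Theorem 3 (train–test relations).** *In either regime the following hold, with (a) and (c) uniform in $0<\tau\le\tau_0$.*

*(a) Each training point is memorized to the same depth: $\mathbb E\,|E_{\rm test}-u_\tau(x_\mu)-\chi[\tau]|^2\to0$. For a new point, $\mathbb E\,{\rm Var}_pu_\tau\to0$.*

*(b) Fix $z>0$ and minimize $\hat\ell(u_\theta)+z|\theta|^2/(2M)$. With $e={\rm tr}[S(S+z)^{-1}]/(MN)$,*
$$E_{\rm test}-E_{\rm train}=\frac e{1-e}+o_{\mathbb P}(1)=\chi(z)+o_{\mathbb P}(1).$$

*(c) $\mathbb E\,|{\rm GCV}(\tau)-\ell(u_\tau)|\to0$.*

**Detection.** By (a), when $\tau$ is fixed and $\chi[\tau]>0$, a threshold on the energy tells a training point from a new one with vanishing error probability. Part (b) is the counterpart of the Gaussian train–test relation, and it involves the same rational map.

**Early stopping.** By (c), minimizing GCV over a bounded number of times in $(0,\tau_0]$ is asymptotically as good as minimizing the test loss over them. Bellec and Tan (2024) obtained corrections with memory of this kind for linear regression.

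**Shrinkage.** Under the hypotheses of Theorem 1, the rescaled energy $u_\tau/(1+\gamma\tau)$ attains the error of the best polynomial of degree $k$. One known scalar removes the overfitting of the score.

## 6. Discussion

The single function $\chi$ governs the amplification of the score, the depth of the energy wells at the training points, and the correction from training to test loss. It does not depend on the data law.

The results have four limits.

- We take the kernel flow (2) as the model and do not bound finite-width corrections.
- The Poincaré inequality excludes well-separated modes.
- We do not cover $M\asymp N$, anisotropic data at critical sizes, or times $t\gg M$.
- Cooling is a statement about the score on typical test data. We make no claim about samples drawn from the trained model.

## A. Polynomials under the Data Law

From now on $N$ is large, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|$ is the operator norm. Constants $c,C>0$ do not depend on $N$.

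The Poincaré inequality tensorizes and implies exponential concentration (Bakry et al., 2014, Ch. 4). If $F$ is a $C$-Lipschitz function of any number of independent samples, for the $\ell^2$ product metric, then
$$\mathbb P(|F-\mathbb EF|>r)\le Ce^{-cr\sqrt N}.\tag{6}$$
In particular $\mathbb E_p|v\cdot x|^m\le C_mN^{-m/2}$ for unit $v$. Also $|\mathbb E_px^{\otimes m}|^2=\mathbb E(x_1\cdot x_2)^m\le C/N$ for all $m\ge1$. Hence, for $f=\sum_n\langle f_n,x^{\otimes n}\rangle$ with symmetric coefficients,
$$\frac1{i!}\mathbb E_pD^if=f_i+O\Big(N^{-1/2}\sum_{n>i}n^i|f_n|\Big).\tag{7}$$

**Lemma 4.** *If $h$ is a harmonic polynomial of degree at most $k$, then $\|D^ih\|_p\le CN^{(i-1)/2}\|\nabla h\|_p$ for $i\ge1$.*

*Proof.* Partial derivatives of $h$ are harmonic, so it suffices to prove $\|Dh\|_p\le C\|\nabla h\|_p\le C'\sqrt N\|h\|_p$. We use induction on the degree, constants being trivial. The induction hypothesis gives $\|D^2h\|_p\le C\sqrt N\|Dh\|_p$.

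Let $\mathcal L=-\Delta+N\nabla u^*\cdot\nabla$, so that $\mathbb E_p[f\mathcal Lh]=\mathbb E_p[\nabla f\cdot\nabla h]$, and let $\varrho=x\cdot Dh$. Since $h$ is harmonic,
$$\mathcal Lh=(N-1)\varrho+D^2h[x,x]+N\nabla u^*\cdot\nabla h.$$
We have $|\nabla\varrho|\le|Dh|+|D^2h|$. We also have $|\nabla u^*|\le C$, because $\nabla u^*$ vanishes somewhere and the Hessian is bounded. Multiplying by $\varrho$ and averaging gives
$$\|\varrho\|_p^2\le CN^{-1/2}\|Dh\|_p^2+C\|\varrho\|_p\|\nabla h\|_p.$$
As $|Dh|^2=\varrho^2+|\nabla h|^2$, it follows that $\|Dh\|_p\le C\|\nabla h\|_p$.

The Hessian $\nabla^2h$ is the restriction of $D^2h-\varrho I$ to the tangent space. Bochner's formula therefore gives
$$\|\mathcal Lh\|_p^2=\mathbb E_p\big[|\nabla^2h|^2+(N-2)|\nabla h|^2+N\nabla^2u^*[\nabla h,\nabla h]\big]\le CN\|\nabla h\|_p^2.$$
Finally, $\|\nabla h\|_p^2=\mathbb E_p[h\mathcal Lh]\le C\sqrt N\|h\|_p\|\nabla h\|_p$. ∎

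**Lemma 5.** *For each $\theta\in\mathcal H$ there is a harmonic polynomial $h$ of degree at most $k$ such that*

*(a) $\|\nabla u_\theta-\nabla h\|_p\le CN^{-k/2}|\theta|$;*

*(b) $\sqrt{a_j}\langle\theta_j,W\rangle=\frac1{j!}\langle\mathbb E_pD^jh,W\rangle+O(N^{-1/2}|\theta|)$ for $1\le j\le k$ and every tensor product $W$ of $j$ unit vectors.*

*Conversely:*

*(c) every polynomial $f$ of degree $n\le k$ equals, on the sphere and up to a constant, some $u_\theta$ with $|\theta|^2\le CN^{n-1}\|\nabla f\|_p^2$.*

*Proof.* The relation (7) is triangular, so there is a polynomial $q$ of degree at most $k$ with $\mathbb E_pD^i(u_\theta-q)=0$ for $0\le i\le k$. Its coefficients are $q_j=\sqrt{a_j}\theta_j+O(N^{-1/2}|\theta|)$, with $\theta_0=0$. By (K), $|D^{k+1}u_\theta|\le C|\theta|$ on the sphere. Applying the Poincaré inequality $k$ times gives $\|D(u_\theta-q)\|_p\le CN^{-k/2}|\theta|$. Let $h$ be the harmonic polynomial that equals $q$ on the sphere. This proves (a).

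Decompose $q_j=q_j^\circ+{\rm Sym}(I\otimes q_j')$ orthogonally, with $q_j^\circ$ traceless. On homogeneous polynomials of degree $n$, the commutator of the Euclidean Laplacian with multiplication by $|x|^2$ is $2N+4n$. This gives $|{\rm Sym}(I\otimes q_j')|^2\ge cN|q_j'|^2$, so $|q_j'|\le CN^{-1/2}|\theta|$. Setting $|x|^2=1$ and iterating shows that $h_j=q_j^\circ+O(N^{-1/2}|\theta|)$. Since $|\langle{\rm Sym}(I\otimes q_j'),W\rangle|\le|q_j'|$, part (b) follows from (7).

For (c), replace $f$ by its harmonic representative. Lemma 4 and (7) bound its nonconstant coefficients by $CN^{(n-1)/2}\|\nabla f\|_p$. Divide them by $\sqrt{a_j}$. ∎

## B. Spectrum of the Population Operator

Set $\lambda_j=0$ for $j>k$ and $\lambda_j=\infty$ for $j\le k$, except that $\lambda_k=\lambda$ in the critical regime. Let $W_j(x,v)={\rm Sym}(x^{\otimes(j-1)}\otimes v)\in\mathcal H$.

**Proposition 6.** *For each $j\ge1$ and each neighborhood $U$ of $\lambda_j$ in $[0,\infty]$,*
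$$\mathbb E_p\sup_{|v|=1}\big|\mathbf 1_{U^c}(\Sigma)\,W_j(x,v)\big|\to0.$$

*Proof.* **Case $\lambda_j=0$.** The function represented by $W_j$ is $x'\mapsto\sqrt{a_j}(x\cdot x')^{j-1}(v\cdot x')$. The moment bounds give $\langle W_j,\Sigma W_j\rangle\le CMN^{1-j}\to0$.

For the other cases, take any $\theta$ with $\langle\theta,(\Sigma+1)\theta\rangle\le1$, and let $h$ be given by Lemma 5. Then $\|\nabla h\|_p\le CM^{-1/2}$, so by Lemma 4
$$\|D^ih\|_p\le C(N^{i-1}/M)^{1/2}.\tag{8}$$

**Case $\lambda_j=\infty$.** Lemma 5(b) and (8) give $\langle\theta,W_j\rangle\to0$ uniformly in $\theta,x,v$. This means $|(\Sigma+1)^{-1/2}W_j|\to0$.

**Critical case.** Let $Y=\sqrt Nx'$ with $x'\sim p$, and let $\mathsf c_m$ be its cumulant tensors. Define the Appell tensors (Avram and Taqqu, 1987) by
$$e^{w\cdot Y}/\mathbb Ee^{w\cdot Y}=\sum_n\langle\mathsf P_n(Y),w^{\otimes n}\rangle/n!.$$
The generating function gives three facts.

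1. For $n\ge1$, $\mathsf P_n$ is centered, and $D\langle W,\mathsf P_n\rangle=nW(\mathsf P_{n-1})$ for symmetric $W$. Iterating the Poincaré inequality yields $\mathbb E\langle W,\mathsf P_n\rangle^2\le C|W|^2$, as in Li and Liu (2022).
2. Every polynomial satisfies $f=\sum_n\langle\mathbb ED^nf,\mathsf P_n\rangle/n!$.
3. $\mathbb E[\mathsf P_a\otimes\mathsf P_n]$ is a sum of tensor products of cumulants, one for each partition of the $a+n$ slots in which every block meets both groups.

By facts 1 and 3 with $a=1$, each $\mathsf c_m$ with $m\ge2$ is bounded as an operator from one slot to the others. Taking $a=2$ then shows, for $m\ge3$, that it is bounded from two slots to the others.

For $m\ge3$, view $X_m=\mathsf c_m(x,\cdot,\cdot)=\sum_ix_iL_i$ as an operator from one slot to $m-2$ slots. The two bounds say that $\sum_iL_i^\top L_i$ and $\sum_iL_iL_i^\top$ have norm at most $C$. For $x\sim p$ this gives $\mathbb E_pX_m^\top X_m\preceq C/N$ and $\mathbb E_p|X_m|^2\le C$. The Poincaré inequality, applied to each entry of $X_m^\top X_m$, gives
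$$\mathbb E_p\|X_m\|^4\le|\mathbb E_pX_m^\top X_m|^2+\frac CN\sum_i\mathbb E_p|L_i^\top X_m|^2\le\frac CN.$$
By isotropy, $\varepsilon(x)=\|\mathsf c_2-I\|+\max_{3\le m\le2k}\|X_m\|$ therefore tends to zero in mean.

Let $w_1,\dots,w_{k-1}$ be unit vectors, all but at most one equal to $x$. Let $f$ be a polynomial of degree at most $k-1$ with $|\mathbb ED^nf(Y)|\le C$ for all $n$. We claim that
$$\mathbb E\big[\langle w_1\otimes\dots\otimes w_{k-1},\mathsf P_{k-1}\rangle\,f\big]=D^{k-1}f[w_1,\dots,w_{k-1}]+O(\varepsilon(x)).\tag{9}$$
Expand by facts 2 and 3. Since $n\le k-1$, a partition is either a perfect matching or has a block containing two of the $w_i$. Such a block has norm at most $\varepsilon(x)$ after contraction with its vectors, and the other blocks are bounded. The matchings give the main term, which proves (9).

Now let $(w_1,\dots,w_k)=(x,\dots,x,v)$, $W=W_k(x,v)$ and $F(x')=N^{-k/2}\langle W,\mathsf P_k(Y)\rangle$. By (7) and (K), $\sqrt{a_k}F$ equals $u_{\tilde W}$ up to a constant, with $|\tilde W-W|\le CN^{-1/2}$. Moreover
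$$DF=N^{(1-k)/2}\sum_{l=1}^kw_l\,\big\langle\otimes_{i\ne l}w_i,\mathsf P_{k-1}\big\rangle.$$
The function $N^{k/2}F$ is a polynomial in $x\cdot Y$ and $v\cdot Y$ with bounded coefficients, so $\|x'\cdot DF\|_p\le CN^{-k/2}$. Together with Lemma 5(a) and (8), this gives
$$\langle\tilde W,\Sigma\theta\rangle=M\sqrt{a_k}\,\mathbb E_p[DF\cdot Dh]+o(1).$$
By (8), we may apply (9) to $f(Y)=\sqrt M\,(\partial_{w_l}h)(Y/\sqrt N)$. Using Lemma 5(b), we obtain
$$\langle\tilde W,\Sigma\theta\rangle=k\sqrt{a_k}\,MN^{1-k}\langle D^kh,W\rangle+O(\varepsilon(x))+o(1)=\lambda\langle\tilde W,\theta\rangle+O(\varepsilon(x))+o(1).$$
This is uniform in $\theta$ and $v$. Hence $|(\Sigma+1)^{-1/2}(\Sigma-\lambda)\tilde W|\le C\varepsilon(x)+o(1)$, which proves the proposition. ∎

For a unit vector $v\perp x$, the degree-$j$ components of $A_xv$ and $K_x$ are $j\sqrt{a_j}W_j(x,v)$ and $\sqrt{a_j}W_j(x,x)$. They are orthogonal, with squared norms $ja_j$ and $a_j$. The identity
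$$\Delta x^{\otimes j}=j(j-1)\,{\rm Sym}(I\otimes x^{\otimes(j-2)})-j(j+N-2)\,x^{\otimes j}$$
gives $b_x=-\bigoplus_jj\sqrt{a_j}\,x^{\otimes j}+O(N^{-1/2})$. By (K), the operator $\Phi_x=[A_x,K_x,b_x]$ is bounded and $C$-Lipschitz in $x$, and its components of large degree are uniformly small.

For $f$ continuous on $[0,\infty]$, put $\mathsf m_r(f)=\sum_jj^ra_jf(\lambda_j)$. Proposition 6 now gives
$$\begin{gathered}A_x^\top f(\Sigma)A_x\approx\mathsf m_1(f)(I-xx^\top),\qquad A_x^\top f(\Sigma)[K_x,b_x]\approx0,\\ K_x^\top f(\Sigma)b_x\approx-\mathsf m_1(f),\qquad b_x^\top f(\Sigma)b_x\approx\mathsf m_2(f).\end{gathered}\tag{10}$$
The errors vanish in expected operator norm, uniformly over bounded equicontinuous families of $f$.

## C. Asymptotic Analysis of the Resolvent

We use the leave-one-out method of RMT (see Bai and Zhou, 2008). Each sample contributes a block of rank $N-1$, which must be controlled in operator norm.

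Spaces are complexified, and transposes and inner products remain bilinear. All estimates are uniform for $z,z'$ in $\mathcal S=\{|\arg z|\le3\pi/4,\ |z|\ge1/\tau_0\}$. A prime on a function of $z$ denotes evaluation at $z'$.

**Scalar identities.** The quantity
$$z\chi(z)=\gamma+\frac\lambda\rho\int\frac{z+\gamma}{z+\gamma+\lambda\xi}\,{\rm MP}(d\xi)$$
is bounded, and its argument lies between $0$ and $\arg z$. Hence $c\le|1+\chi|\le C$, and
$$r_z(s)=\Big(\frac s{1+\chi}+z\Big)^{-1}\quad\text{satisfies}\quad|r_z(s)|\le\frac C{s+|z|}\quad(s\ge0).$$

In the critical regime, $G(w)=\int(\xi+w)^{-1}{\rm MP}(d\xi)$ solves $1/G=w+(1+G/\rho)^{-1}$. At $w=(z+\gamma)/\lambda$ we have $\int\psi_\xi\,d{\rm MP}=(1+\gamma/z)G$ and $1+\chi=(1+\gamma/z)(1+G/\rho)$. The equation for $G$ thus becomes $\lambda r_z(\lambda)=\int\psi_\xi\,d{\rm MP}$. In both regimes it follows that
$$\mathsf m_1(r_z)=\chi(z),\qquad\mathsf m_2(r_z)=\omega(z).\tag{11}$$
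Put $\eta=\rho^{-1}\lambda^2r_z(\lambda)r_{z'}(\lambda)$ and $Q=\rho^{-1}\int\psi_\xi\psi_\xi'\,d{\rm MP}$. Both are bounded, and both are zero in the generic regime. Subtracting the equations for $G(w)$ and $G(w')$ gives
$$Q=\eta\Big(1+\frac Q{(1+\chi)(1+\chi')}\Big).\tag{12}$$

**Concentration.** Let $A=[A_1,\dots,A_M]$, $R=(S+z)^{-1}$ and $\bar R=r_z(\Sigma)$. Let $R^{(\mu)}$ be the resolvent without sample $\mu$, and put $\Gamma_\mu=A_\mu^\top R^{(\mu)}A_\mu$. The quantities $|z|\|R\|$, $|z|^{1/2}\|A^\top R\|$ and $\|A^\top RA\|$ are bounded, and
$$A_\mu^\top R^{(\mu)}=(1+\Gamma_\mu)A_\mu^\top R,\qquad R^{(\mu)}-R=RA_\mu(1+\Gamma_\mu)A_\mu^\top R.\tag{13}$$
Both $1+\Gamma_\mu$ and its inverse $1-A_\mu^\top RA_\mu$ are bounded. Since $dR=-R(dA\,A^\top+A\,dA^\top)R$, the resolvent is a $C$-Lipschitz function of the samples in operator norm.

We call an event *overwhelming* if its complement has probability $O(N^{-m})$ for every $m$. All variables below are bounded by a power of $N$, so such complements are negligible in expectations.

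**Lemma 7.** *Let $V:\mathbb C^d\to\mathcal H$ be deterministic, with $d\le CN$ and $\|V\|\le C$. Uniformly in $V$, the event $\max_\mu\|A_\mu^\top RV\|\le N^{-c}$ is overwhelming, and $\mathbb E\|V^\top(R-\mathbb ER)V\|\to0$.*

*Proof.* The matrices $F_\mu=A_\mu^\top RV$ satisfy $\sum_\mu F_\mu^*F_\mu\preceq C$. By exchangeability, $\mathbb E|F_\mu|^2\le CN/M$. In both regimes this is at most a negative power of $N$. Since $\|F_\mu\|$ is $C$-Lipschitz, (6) gives the first claim.

For a random matrix write $\|X\|_{(q)}=(\mathbb E\,{\rm tr}(X^*X)^{q/2})^{1/q}$, with $2\le q<\infty$. We use two inequalities of Pisier and Xu (1997), whose constants depend only on $q$.

- Martingale differences $d_\mu$ satisfy $\|\sum d_\mu\|_{(q)}\le C_q\max\{\|(\sum d_\mu^*d_\mu)^{1/2}\|_{(q)},\|(\sum d_\mu d_\mu^*)^{1/2}\|_{(q)}\}$.
- For any sequence of random matrices, taking conditional expectations along a filtration increases each of these two square-function norms by at most a factor $C_q$.

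Let $\mathbb E_\mu$ denote conditioning on $x_1,\dots,x_\mu$. By (13), the martingale differences of $V^\top RV$ are $(\mathbb E_{\mu-1}-\mathbb E_\mu)J_\mu$, with $J_\mu=F_\mu^\top(1+\Gamma_\mu)F_\mu$. Both $\sum J_\mu^*J_\mu$ and $\sum J_\mu J_\mu^*$ have norm at most $C\max_\mu\|F_\mu\|^2$. Hence
$$\mathbb E\|V^\top(R-\mathbb ER)V\|^q\le C_qN\,\mathbb E\max_\mu\|F_\mu\|^q,$$
which tends to zero for large $q$. ∎

The same proof applies to $R^{(1)}$. By (13) and exchangeability, tested on pairs of unit vectors, we also have $\|\mathbb ER-\mathbb ER^{(1)}\|\le C/M$.

**Proposition 8.** $\|\mathbb ER-\bar R\|\to0$.

*Proof.* Let $\epsilon=\|\Gamma_1-\chi(I-x_1x_1^\top)\|$. Lemma 7, applied conditionally on $x_1$, together with (10) and (11), gives
$$\mathbb E\epsilon\le C\|\mathbb ER-\bar R\|+o(1).$$
For unit vectors $v,w$, the identity $\bar R-R=\bar R(S-\Sigma/(1+\chi))R$ and (13) give
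$$\mathbb E\langle v,(\bar R-R)w\rangle=M\,\mathbb E\big\langle A_1^\top\bar Rv,\big[(1+\Gamma_1)^{-1}-(1+\chi)^{-1}\big]A_1^\top R^{(1)}w\big\rangle+O(1/M).$$
On the tangent space the bracket has norm at most $C\epsilon$. By (6), the event $\epsilon\le\mathbb E\epsilon+N^{-1/4}$ is overwhelming. Both $M\mathbb E|A_1^\top\bar Rv|^2$ and $M\mathbb E|A_1^\top R^{(1)}w|^2$ are at most $C/|z|$, the latter by (13) and exchangeability. Therefore
$$\|\mathbb ER-\bar R\|\le C\,\mathbb E\epsilon/|z|+o(1).$$
The two bounds prove the claim for large real $z$.

For any sequence of unit vectors, the functions $\langle v,(\mathbb ER-\bar R)w\rangle$ are analytic and locally uniformly bounded off $(-\infty,0]$. Vitali's theorem gives uniform convergence on compact sets. Both operators are $O(1/|z|)$ on $\mathcal S$, so the convergence is uniform there. ∎

**Consequence.** Let $\varphi:[0,\infty]\to[0,1]$ be continuous and put $B=\varphi(\Sigma)\Sigma\bar R$. Apply Lemma 7 with $V=[\Phi_1,B\Phi_1]$, conditionally on $x_1$, then Proposition 8 and (6). We obtain:

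**(∗)** On an overwhelming event, the blocks of $\Phi_1^\top R^{(1)}\Phi_1$ and $\Phi_1^\top BR^{(1)\prime}\Phi_1$ that appear in (10) are given by (10), up to a deterministic $o(1)$. The functions are $f=r_z$ and $f(s)=\varphi(s)\,s\,r_z(s)r_{z'}(s)$, respectively.

The second function vanishes at $0$ and $\infty$. It has $\mathsf m_1(f)=\varphi(\lambda)\eta$ and $\mathsf m_2(f)=k\varphi(\lambda)\eta$.

## D. Derivation of the Learning Curves

Let $\theta=Rb$ and $\bar\theta=M\bar R\mathcal A^\top\nabla u^*$. Then $\theta[\tau]=\theta_\tau$ and $\mathcal A\bar\theta=\beta_{\mathcal K}(z)\nabla u^*$. The measure $|e^\zeta d\zeta/\zeta|$ in (3) is finite, so estimates uniform on $\mathcal S$ carry over uniformly to $0<\tau\le\tau_0$.

**Step 1: removing one sample.** Put $g_\mu=A_\mu^\top\theta$ and $\mathsf f_\mu=b_\mu-A_\mu g_\mu$, and let $\theta^\circ=R^{(1)}(b-b_1)$. From $(S+z)\theta=b$ we get
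$$\theta=\theta^\circ+R^{(1)}\mathsf f_1.\tag{14}$$
We also have $\sum_\mu|g_\mu|^2+z|\theta|^2=\theta^*b$. Multiply by $e^{-i\arg(z)/2}$ and take the real part of the expectation. By (14) and (1),
$$\mathbb E|g_1|^2+\frac{|z|}M\mathbb E|\theta|^2\le C\,|\mathbb E\,\theta^*b_1|\le C(1+\mathbb E|g_1|).$$
The left side is therefore bounded. So is $\mathbb E\|\mathcal A\theta^\circ\|_p^2=\mathbb E|A_1^\top\theta^\circ|^2$.

Pairing (14) with $A_1$, $K_1$ and $b_1$, and using (∗) and (11), gives the following relations, with errors vanishing in $L^2$:
$$(1+\chi)g_1=A_1^\top\theta^\circ+o(1),\qquad\langle K_1,\theta-\theta^\circ\rangle=-\chi+o(1),\qquad\langle b_1,\theta-\theta^\circ\rangle=\omega+o(1).\tag{15}$$
Next, take a new point $x$, and apply Lemma 7 and (13) to the sample $(x,x_2,\dots,x_M)$ with $V=\Phi_1$. The event $\|A_x^\top R^{(1)}\Phi_1\|\le CN^{-c}$ is overwhelming, so
$$\mathbb E\|\mathcal A(\theta-\theta^\circ)\|_p^2\to0.\tag{16}$$

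**Step 2: mean and covariance.** The fluctuation $\vartheta=\theta-\bar\theta$ satisfies
$$\vartheta=\bar R\sum_\mu(\mathsf f_\mu-\bar{\mathsf f}),\qquad\bar{\mathsf f}=\mathcal A^\top\Big(\nabla u^*-\frac{\mathcal A\theta}{1+\chi}\Big).$$
Let $w\in\mathcal H$ be a symmetric function of the samples with $\mathbb E\|\mathcal Aw\|_p^2\le C$. Let $w^\circ$ be independent of $x_1$, with $\mathbb E\|\mathcal A(w-w^\circ)\|_p^2\to0$. Exchangeability gives
$$\mathbb E\langle\mathcal A\vartheta,\mathcal A\varphi(\Sigma)w\rangle_p=\mathbb E\langle\mathsf f_1-\bar{\mathsf f},Bw\rangle.$$
Since $B$ is a bounded function of $\Sigma$, we have $\|\mathcal ABw\|_p\le C\|\mathcal Aw\|_p$. Averaging over $x_1$, and using (1), (15) and (16), gives $\mathbb E\langle\mathsf f_1,Bw^\circ\rangle=\mathbb E\langle\bar{\mathsf f},Bw\rangle+o(1)$. Hence
$$\mathbb E\langle\mathcal A\vartheta,\mathcal A\varphi(\Sigma)w\rangle_p=\mathbb E\langle\mathsf f_1,B(w-w^\circ)\rangle+o(1).$$

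Taking $\varphi=1$ and $w=w^\circ$ deterministic shows that $\|\mathbb E\mathcal A\vartheta\|_p\to0$. This is the first claim of Theorem 2.

Now take $w=\vartheta'$ and $w^\circ=\theta^{\circ\prime}-\bar\theta'$. By (14) and (∗),
$$\mathbb E\langle\mathcal A\vartheta,\mathcal A\varphi(\Sigma)\vartheta'\rangle_p=\varphi(\lambda)\,\eta\,\big(k+\mathbb E\langle g_1,g_1'\rangle\big)+o(1).\tag{17}$$
Call the left side $\mathcal V$ when $\varphi=1$. By (15), (16) and the estimate on the mean,
$$\mathbb E\langle g_1,g_1'\rangle=\int\alpha_s\alpha_s'\,d\nu+\frac{\mathcal V}{(1+\chi)(1+\chi')}+o(1).$$
Insert this in (17), multiply by $1+Q/((1+\chi)(1+\chi'))$, and use (12). The result is
$$\mathcal V=Q\Big(k+\int\alpha_s\alpha_s'\,d\nu\Big)+o(1).\tag{18}$$
Applying (3) in both $z$ and $z'$ identifies $\mathbb E\|\mathcal A\vartheta[\tau]\|_p^2$ with the second term of (4), up to $o(1)$. The first term is $\|\mathcal A\bar\theta[\tau]-\nabla u^*\|_p^2$. This proves (4) in expectation. In the generic regime $Q=0$, so it holds in $L^1$.

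**Step 3: self-averaging.** Let $g=A^\top\theta$ and $Z=M^{-1/2}(g,|z|^{1/2}\theta)$. Step 1 gives $\mathbb E|Z|^2\le C$. Under a displacement $dX$ of the samples,
$$d\theta=R\,(db-dA\,g-A\,dA^\top\theta),\qquad dg=dA^\top\theta+A^\top d\theta,$$
with $|db|\le C\sqrt M|dX|$ and $\|dA\|\le C|dX|$. Thus $|dZ|\le C(1+|Z|)|dX|$.

By the Poincaré inequality, the norm of any real-affine function of $Z$ with bounded coefficients has variance $O(1/N)$. Its square is then within $o(1)$ of its mean in $L^1$. The same holds for the norm of an integral (3) of such functions.

In the critical regime, choose $\varphi$ with $\varphi(\lambda)=0$ and $\varphi=1$ on $[2\lambda,\infty]$. By (17) applied to $\varphi^2$, the field $\mathcal A\varphi(\Sigma)\theta_\tau$ is deterministic up to an error vanishing in $L^2$. The operator $\sqrt M\mathcal A(1-\varphi(\Sigma))$ is bounded, so the preceding paragraph applies to the remaining part. Hence $\mathcal D(u_\tau)$ concentrates in $L^1$, and **Theorem 2** is proved. ∎

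For (5), Lemma 5(c) gives $\nabla u^*=\mathcal Aw$ with $|w|^2=o(M)$. Then $\nu([0,L])\le L|w|^2/M\to0$ for every $L$, and $\alpha_\infty=1$. The contribution of mass at $s=\lambda$ follows from $\beta_\lambda=\int\psi_\xi\,d{\rm MP}$ and from (12), which reads $\beta_\lambda\beta_\lambda'+Q\alpha_\lambda\alpha_\lambda'=\int\psi_\xi\psi_\xi'\,d{\rm MP}$.

**Proof of Theorem 1.** By (18), $\nabla u_\tau=\beta_{\mathcal K}[\tau]\nabla u^*+o(1)$ in $L^2$, where $\beta_0[\tau]=0$ and, for $s>0$,
$$\beta_s[\tau]=\gamma\tau\,\frac s{\gamma+s}+\Big(\frac s{\gamma+s}\Big)^2\big(1-e^{-\tau(\gamma+s)}\big).$$
For $\tau\le\tau_0$ this satisfies $\beta_s[\tau]^2\le Cs$ and $(\beta_s[\tau]-1-\gamma\tau)^2\le C/(\tau s)$.

By Lemma 5(a), $\|(1-\Pi_k)\mathcal A\|\le CN^{-k/2}$. The first bound then gives
$$\|\beta_{\mathcal K}[\tau](1-\Pi_k)\nabla u^*\|_p^2\le CMN^{-k}\to0.$$
By Lemma 5(c), $\Pi_k\nabla u^*=\mathcal Aw$ with $|w|^2\le CN^{k-1}$. The second bound then gives
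$$\|(\beta_{\mathcal K}[\tau]-1-\gamma\tau)\,\Pi_k\nabla u^*\|_p^2\le\frac{CN^{k-1}}{\tau M}\to0.$$
Adding the two estimates proves the theorem. ∎

**Proof of Theorem 3.** (a) The Poincaré inequality and Step 1 give $\mathbb E\,{\rm Var}_pu_\theta\le C/N$, and the same bound for $\theta^\circ$. Since $|\mathbb E_pK_x|\le CN^{-1/2}$, (14) gives $\mathbb E_pu_\theta-\mathbb E_pu_{\theta^\circ}\to0$ in $L^2$. The second relation in (15) now yields $u_\theta(x_1)=\mathbb E_pu_\theta-\chi+o(1)$ in $L^2$. Apply (3).

(b) The minimizer is $\theta(z)$, so the gap tends to $\chi(z)$ by the proof of (a). Moreover
$$e=\frac1{MN}\sum_\mu{\rm tr}\,\Gamma_\mu(1+\Gamma_\mu)^{-1},$$
which tends to $\chi/(1+\chi)$ by (∗).

(c) Since $\chi[0^+]=0$, the convolution theorem identifies the vector in ${\rm GCV}(\tau)$ with $((1+\chi)g_\mu)[\tau]$. By (15) and (16), its mean squared norm is $\mathbb E\|\nabla u_\tau\|_p^2+o(1)$. By (15), (16) and (1),
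$$\tfrac1N\mathbb E\,\Delta u_\tau(x_1)=\mathbb E\langle\nabla u^*,\nabla u_\tau\rangle_p+\omega[\tau]+o(1).$$
Thus $\mathbb E\,{\rm GCV}(\tau)=\mathbb E\,\ell(u_\tau)+o(1)$.The test loss concentrates by Theorem 2, and the quadratic part of GCV concentrates by Step 3. The Laplacian part is the transform (3) of
$$\langle b,\theta\rangle/M=\big(\langle g,g\rangle+z\langle\theta,\theta\rangle\big)/M.$$
By polarization, this is a bounded linear combination of squared norms of real-linear functions of $Z$, so it also concentrates by Step 3. ∎
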